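# Margin Bounds for Multi-class Support Vector Machines in Terms of the 2-Summing Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a margin bound that holds uniformly over all bias-free $d$-class hypotheses for a bounded kernel. The bound of Dogan, Glasmachers, & Igel pays for every pair of classes, and its best successors pay for the squared Frobenius norm of the weight matrix. We replace this norm by the 2-summing norm, at the price of a spectral term smaller than $d^2$. Up to a constant, the new complexity never exceeds the Frobenius one. It can be smaller by a factor of order $d$, even for the solution of the Weston & Watkins (WW) machine. The leading term is necessary for each individual Gram matrix of the weight vectors, provided the margin is small compared to the smallest non-trivial singular value. The spectral term cannot be dropped either. Finally, we exhibit separable problems on which the hard-margin WW machine needs order $d/\ln d$ times as many examples as the machine that minimizes the 2-summing norm.

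## 1 Introduction

Margin bounds for multi-class support vector machines (SVMs) charge for every class separately, however similar the classes are. Dogan, Glasmachers, & Igel [4] bounded the risk of a $d$-class hypothesis trained on $\ell$ examples by

$$\tilde{\mathcal O}\left(\frac{d(d-1)\,\mathrm{fat}(\gamma/16)+\|z\|_1/\gamma^2}{\ell}\right). \tag{1}$$

Here $z$ collects the violations of the target margin $\gamma$, and fat is the largest fat shattering dimension of the differences of two class scores. For feature vectors of norm at most $R$, later work reduced the first term to $R^2\sum_c\|w_c\|^2/\gamma^2$, up to logarithms [13, 15]. This still counts a direction in feature space $d$ times if all weight vectors $w_c$ use it.

Three questions arise. Can such a direction be counted once, without knowing in advance which classes share it? What is the smallest function of the inner products $\langle w_c,w_e\rangle$ that can serve as a complexity term? Does the answer matter for the choice of machine?

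We show that the sum over the classes can be replaced by a maximum,

$$\sum_i\sum_c\langle w_c,u_i\rangle^2\quad\longrightarrow\quad\sum_i\max_c\,\langle w_c,u_i\rangle^2 ,$$

evaluated on the least favorable orthonormal system $(u_i)$. The right-hand side is the squared 2-summing norm of the weight matrix. Not knowing the shared directions costs an additive term below $d^2$. We prove lower bounds for both terms, and for the leading term we do so separately for every sufficiently non-degenerate Gram matrix. All results concern kernel hypotheses, for which (1) was derived. We do not treat abstract function classes.

The next two sections introduce the setting and the norm. We then prove the generalization bound, followed by the lower bounds and a comparison of the two regularizers.

## 2 Multi-Class SVMs and Margin Bounds

Let $d\ge2$, and let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in X\times\{1,\dots,d\}$ be drawn i.i.d. Let $\phi:X\to\mathcal H$ be a measurable feature map into a separable Hilbert space with $\|\phi(x)\|\le R$. A hypothesis $W=(w_1,\dots,w_d)\in\mathcal H^d$ predicts the class with the largest score $\langle w_c,\phi(x)\rangle$. We regard $W$ as a linear map $\mathcal H\to\mathbb R^d$ with rows $w_c$, singular values $\sigma_1\ge\sigma_2\ge\cdots$, and Frobenius norm $\|W\|_F^2=\sum_c\|w_c\|^2$. Its Gram matrix is $(\langle w_c,w_e\rangle)_{c,e}$.

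The margin of a score vector $s\in\mathbb R^d$ is $\mu_y(s)=s_y-\max_{c\ne y}s_c$. The risk and the empirical margin error are

$$\epsilon_W=\Pr\big(\mu_y(W\phi(x))\le0\big),\qquad L_\gamma(W)=\frac1\ell\,\big|\{i:\mu_{y_i}(W\phi(x_i))<\gamma\}\big| .$$

Ties count as errors, but none of our lower bounds relies on this. Subtracting the mean of the $w_c$ changes no margin. It therefore suffices to consider *centered* hypotheses, those with $\sum_cw_c=0$.

**The machines.** For $c\neq y_i$, let $z_{i,c}=\max\{0,\gamma-\langle w_{y_i}-w_c,\phi(x_i)\rangle\}$. The WW machine [19] minimizes $\frac12\|W\|_F^2+C\|z\|_1$. The Crammer & Singer (CS) machine [3] penalizes only the largest violation of each example. Their hard-margin versions coincide: both minimize $\|W\|_F$ subject to $L_\gamma(W)=0$.

**Multi-class bounds.** In high dimension, the fat shattering dimension in (1) is of order $R^2B^2/\gamma^2$, where $B$ bounds all $\|w_c-w_e\|$. The PAC-Bayesian analysis of McAllester [15] and the covering number analysis of Lei et al. [13] depend on $d$ only logarithmically. Their complexity term is

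$$F_\gamma(W)=\frac{R^2\|W\|_F^2}{\gamma^2}=\frac{R^2}{d\gamma^2}\sum_{c<e}\|w_c-w_e\|^2\le\frac{d-1}2\cdot\frac{R^2B^2}{\gamma^2}$$

for centered $W$. Block norms and Schatten norms are also treated in [13], with complexity terms at least of the order of $F_\gamma$. For fast rates see also [17].

**Binary bounds.** For $d=2$, Larsen & Schalburg [12] proved a uniform bound that matches the lower bound of Grønlund et al. [8]. Hanneke & Kontorovich [9] removed the remaining logarithm for the binary hard-margin solution. Their result concerns this one hypothesis, whereas (1) and our bound are uniform.

## 3 Replacing the Frobenius Norm

For $W\in\mathcal H^d$ define

$$\pi_2(W)=\max_p\ \operatorname{tr}\Big[\Big(\sum_{c=1}^dp_c\,w_cw_c^{\mathrm T}\Big)^{1/2}\Big], \tag{2}$$

where $p$ ranges over the probability vectors. This is the largest of the trace norms of $\operatorname{diag}(\sqrt p)\,W$. Hence $\pi_2$ is a norm, and it depends only on the Gram matrix.

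The norm itself is classical. It is Pietsch's 2-summing norm of $W:\mathcal H\to\ell_\infty^d$ [16], and closely related norms are used in matrix completion [7] and differential privacy [5]. Amit et al. [1] proposed the unweighted trace norm to capture structure shared between classes.

We call vectors $u_1,\dots,u_N$ a *Bessel system* if $\sum_i\langle u_i,v\rangle^2\le\|v\|^2$ for all $v$. These are the orthogonal projections of orthonormal systems in larger spaces. The next lemma collects standard facts, which are proved in appendix A.

**Lemma 1.** *Let $W\neq0$ have rank $r$, and let $E$ be the span of its rows.*

*(a) $W=AV$, where the rows of $A\in\mathbb R^{d\times r}$ have norm at most one, $V\in E^r$, and $\|V\|_F=\pi_2(W)$.*

*(b) There is a Bessel system $u_1,\dots,u_d\in E$ with $\sum_c\langle w_c,u_c\rangle^2=\pi_2(W)^2$.*

*(c) $\pi_2(W)^2$ is the maximum of $\sum_i\max_c\langle w_c,u_i\rangle^2$ over all Bessel systems.*

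*(d) $\max_c\|w_c\|\le\pi_2(W)\le\min\{\|W\|_F,\sqrt r\max_c\|w_c\|\}$, and $\sum_j\sigma_j\le\sqrt d\,\pi_2(W)$.*

By (c), projecting all rows onto a subspace does not increase $\pi_2$, and centering at most doubles it.

Our complexity measure is $D_\gamma(W)=1+P_\gamma(W)+S_\gamma(W)$, where

$$P_\gamma(W)=\frac{R^2\pi_2(W)^2}{\gamma^2},\qquad S_\gamma(W)=\sum_j\min\Big\{d,\frac{R^2\sigma_j^2}{\gamma^2}\Big\}.$$

For centered $W$, Lemma 1(d) and the inequality $\min\{d,s^2\}\le\sqrt d\,s$ give

$$F_\gamma/d\le P_\gamma\le F_\gamma,\qquad S_\gamma\le\min\big\{F_\gamma,\ d\sqrt{P_\gamma},\ d(d-1)\big\}. \tag{3}$$

In particular $D_\gamma\le1+2F_\gamma$.

## 4 Generalization Analysis

In a factorization $W=AV$, the rows of $A$ embed the classes and $V$ acts on the features. If $A$ is fixed beforehand, this is a linear model with a joint feature map [18], and known arguments charge only for $\|V\|_F^2$ [15]. The best $A$, however, depends on the hypothesis and thus on the data. We show that a small dictionary contains a nearly best $A$ for every hypothesis.

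For each dictionary element we smooth the loss with Gaussian noise, as in [11, 15]. The difference between the smoothed loss and a true margin loss is controlled by a Rademacher average. This last idea is due to Larsen & Schalburg [12], who applied it to a different randomization.

We use two known results. The symbols $\mathbb E$ and $\hat{\mathbb E}$ denote the averages over $(x,y)$ under the distribution and over the sample.

**Theorem 1** (a form of Catoni's bound [2]). *Fix $\lambda>0$, a prior $Q_0$ on a parameter space, and a measurable $\{0,1\}$-valued loss. Let $g_Q(x,y)$ be the loss averaged over a parameter drawn from $Q$. With probability at least $1-\delta$, all $Q$ satisfy*

$$(1-e^{-\lambda})\,\mathbb Eg_Q\le\lambda\,\hat{\mathbb E}g_Q+\frac{\mathrm{KL}(Q\|Q_0)+\ln(1/\delta)}\ell .$$

**Theorem 2** (Maurer [14]). *Let $\rho_1,\dots,\rho_\ell:\mathbb R^d\to\mathbb R$ be $\Lambda$-Lipschitz in the Euclidean norm, and let $\mathcal F$ be a class of $\mathbb R^d$-valued functions. For independent uniform signs $\varepsilon_i$ and $\varepsilon_{i,c}$,*

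$$\mathrm E\sup_{h\in\mathcal F}\sum_i\varepsilon_i\rho_i(h(x_i))\le\sqrt2\,\Lambda\ \mathrm E\sup_{h\in\mathcal F}\sum_{i,c}\varepsilon_{i,c}h_c(x_i).$$

Our main result is the following.

**Theorem 3.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all centered $W\in\mathcal H^d$ and all $\gamma>0$ with $D=D_\gamma(W)\le\ell$. Writing $L=L_\gamma(W)$,*

$$\epsilon_W\le L+210\sqrt{L\Delta}+810\,\Delta,\qquad \Delta=\frac1\ell\left(D\ln\frac{2d}{\max\{L,D/\ell\}}+\ln\frac1\delta\right). \tag{4}$$

*If $W$ is restricted to a Gram matrix fixed before the data are drawn, the statement holds with $D=1+P_\gamma(W)$.*

For the proof we replace $\phi$ by $\phi/R$ and $W$ by $RW/\gamma$, so that $R=\gamma=1$. Since all $W$ are treated at once, this covers all $\gamma$ at once. By appending a coordinate on which the weights vanish, we may also assume $\|\phi(x)\|=1$.

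### 4.1 A Dictionary of Class Embeddings

**Lemma 2.** *For every $K\ge1$ there is a set $\mathcal A_K$ of at most $(2d+1)^K$ matrices with the following properties. Each $A\in\mathcal A_K$ has $d$ rows of norm at most $\sqrt2$ and satisfies $AA^{\mathrm T}\succeq I$. Every $W$ with $D_1(W)\le K$ can be written as $AV$ with $A\in\mathcal A_K$ and $\|V\|_F^2\le3K$.*

*Proof.* Let $r_0=\min\{d,\lfloor K/d\rfloor\}$. Let $\mathcal A_K$ consist of the block matrices $[\tilde A,\ I]$, where $\tilde A\in\mathbb R^{d\times r_0}$ has entries in $\frac1d\mathbb Z$ and rows of norm at most one. There are at most $(2d+1)^{dr_0}\le(2d+1)^K$ of them, and they have the stated properties.

Given $W$, let $r$ be the number of singular values with $\sigma_j^2>d$. Then $rd\le S_1(W)\le K$, so $r\le r_0$. Write $W=W_1+W_2$, where $W_1$ is obtained by projecting the rows onto the top $r$ right singular vectors. Then $\pi_2(W_1)^2\le P_1(W)$ and $\|W_2\|_F^2\le S_1(W)$.

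By Lemma 1(a), after padding with zeros, $W_1=A_1V_1$, where $A_1\in\mathbb R^{d\times r_0}$ has rows of norm at most one and $\|V_1\|_F^2\le P_1(W)$. Round each entry of $A_1$ toward zero to a multiple of $1/d$, and call the result $\tilde A$. Then $\|A_1-\tilde A\|_F\le\sqrt{dr_0}/d\le1$, and

$$W=[\tilde A,\ I]\begin{pmatrix}V_1\\ W_2+(A_1-\tilde A)V_1\end{pmatrix}.$$

The second factor has squared Frobenius norm at most $3P_1(W)+2S_1(W)\le3K$. ∎

For a fixed Gram matrix, a dictionary with one element suffices. Two hypotheses with the same Gram matrix differ by an isometry between the spans of their rows. So one matrix $A$ from Lemma 1(a) serves all of them and all their multiples. We use $[A,\ I]$ and pad $V$ with zeros, which gives $\|V\|_F^2=P_1(W)$. The rest of the proof is the same for both statements of Theorem 3.

### 4.2 The Bound for One Embedding

Fix $K\ge1$, $A\in\mathcal A_K$, $\tau\in(0,1]$, and $\delta'\in(0,1)$. Put

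$$\eta=\frac{\tau}{4d^2},\qquad t=64\ln\frac{2d}\eta\le192\ln\frac{2d}\tau,\qquad\Delta'=\frac{\frac32tK+\ln(1/\delta')}\ell .$$

We consider all $W=AV$ with $\|V\|_F^2\le3K$, $P_1(W)\le K$, and $L_1(W)\le\tau$. We claim that with probability at least $1-2\delta'$ they all satisfy

$$\epsilon_W\le L_1(W)+6\sqrt{\tau\Delta'}+\Delta'. \tag{5}$$

**Splitting the loss.** Let $\xi$ be a centered Gaussian vector with covariance $\Sigma=AA^{\mathrm T}/t$, and define

$$g_y(s)=\Pr\big(\mu_y(s+\xi)\le1/2\big).$$

Each $\xi_c$ has variance at most $2/t$, so $\Pr(\|\xi\|_\infty\ge1/4)\le2de^{-t/64}=\eta$. Hence $g_y(s)\ge1-\eta$ if $\mu_y(s)\le0$, and $g_y(s)\le\eta$ if $\mu_y(s)\ge1$.

Let $\psi$ be the continuous function that is zero on $[0,\eta]$, one on $[1-\eta,1]$, and linear in between. Then

$$\mathbf 1[\mu_y(s)\le0]\le\psi(g_y(s))\le\mathbf 1[\mu_y(s)<1].$$

Put $\rho_y=\psi\circ g_y-g_y$. With all functions evaluated at $W\phi(x)$, we obtain

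$$\epsilon_W-L_1(W)\le(\mathbb E-\hat{\mathbb E})g+(\mathbb E-\hat{\mathbb E})\rho. \tag{6}$$

**The smooth part.** Expand the rows of $V$ in a fixed orthonormal basis of $\mathcal H$. Let $Q_V$ be the law of the array $U$ obtained by adding independent $\mathcal N(0,1/t)$ noise to each coordinate. Then $\mathrm{KL}(Q_V\|Q_0)=t\|V\|_F^2/2\le\frac32tK$.

Define $U\phi(x)$ as the limit of its partial sums, and as zero if the limit does not exist. For every $x$, its law under $Q_V$ is $\mathcal N(V\phi(x),I/t)$. The loss $\mathbf 1[\mu_y(AU\phi(x))\le1/2]$ therefore has $Q_V$-average $g_y(W\phi(x))$.

We apply Theorem 1 with $\lambda=\sqrt{\Delta'/\tau}$. We have $\lambda/(1-e^{-\lambda})\le1+\lambda$ and $\hat{\mathbb E}g\le L_1(W)+\eta\le2\tau$. Thus, with probability at least $1-\delta'$,

$$(\mathbb E-\hat{\mathbb E})g\le2\lambda\tau+(1+1/\lambda)\Delta'=3\sqrt{\tau\Delta'}+\Delta'. \tag{7}$$

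**The remainder.** The derivative of $g_y$ at $s$ along a unit vector $v$ is the covariance of $\mathbf 1[\mu_y(s+\xi)\le1/2]$ and $v^{\mathrm T}\Sigma^{-1}\xi$. Since $\Sigma^{-1}\preceq tI$, the Cauchy–Schwarz inequality gives

$$\|\nabla g_y\|\le\sqrt{t\,g_y(1-g_y)} .$$

The function $\chi(u)=\psi(u)-u$ is bounded by $\eta$ in absolute value. Its slope is $-1$ on $[0,\eta]$ and on $[1-\eta,1]$, and $2\eta/(1-2\eta)\le4\eta$ in between. Hence $|\chi'(u)|\sqrt{u(1-u)}\le\sqrt\eta$ for both one-sided derivatives. It follows that $\rho_y=\chi\circ g_y$ is $\sqrt{t\eta}$-Lipschitz.

By (3), all our hypotheses lie in the ball $\|W\|_F^2\le dK$. Over this ball,

$$\mathrm E\sup_W\sum_{i,c}\varepsilon_{i,c}\langle w_c,\phi(x_i)\rangle\le\sqrt{dK}\,\sqrt{d\ell}.$$

Symmetrization and Theorem 2 bound the expected supremum of $(\mathbb E-\hat{\mathbb E})\rho$ by $2\sqrt{2t\eta}\,d\sqrt{K/\ell}=\sqrt{2\tau tK/\ell}$. By McDiarmid's inequality, with probability at least $1-\delta'$,

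$$(\mathbb E-\hat{\mathbb E})\rho\le\sqrt{\frac{2\tau tK}\ell}+\eta\sqrt{\frac{2\ln(1/\delta')}\ell}\le3\sqrt{\tau\Delta'}. \tag{8}$$

Inequalities (6), (7), and (8) prove (5).

### 4.3 Combining the Bounds

We apply (5) to all $K\in\{1,2,4,\dots\}$, all $\tau\in\{1,\frac12,\frac14,\dots\}$, and all $A\in\mathcal A_K$, with $\delta'=\delta\tau/(8K|\mathcal A_K|)$. The failure probabilities $2\delta'$ sum to $\delta$. Since $\ln(8K/\tau)+K\ln(2d+1)\le5K\ln(2d/\tau)$, we have

$$\Delta'\le\frac{293K\ln(2d/\tau)+\ln(1/\delta)}\ell .$$

Given $W$, let $\tau_0=\max\{L,D/\ell\}\le1$. Choose the grid values $K\in[D,2D)$ and $\tau\in[\tau_0,2\tau_0)$, and take $A$ from section 4.1. Then $\Delta'\le600\Delta$, and (5) gives

$$\epsilon_W\le L+210\sqrt{\tau_0\Delta}+600\Delta .$$

Finally, $D/\ell\le\Delta$ implies $\sqrt{\tau_0\Delta}\le\sqrt{L\Delta}+\Delta$. This proves Theorem 3. ∎

To compare with (1), note that an example with margin below $\gamma/2$ contributes more than $\gamma/2$ to $\|z\|_1$, and that $D_{\gamma/2}\le4D_\gamma$. Theorem 3 at margin $\gamma/2$ therefore yields

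$$\epsilon_W\in\mathcal O\left(\frac{D_\gamma(W)\ln(2d\ell)+\|z\|_1/\gamma+\ln(1/\delta)}\ell\right)$$

for all centered $W$, the case $D_{\gamma/2}>\ell$ being trivial. By (3), $D_\gamma\le1+P_\gamma+d(d-1)$. Thus the number of class pairs, which multiplies the complexity in (1), is at worst added to it. For $d=2$, inequality (4) recovers the bound of [12] up to constants.

## 5 Lower Bounds and Comparison of Regularizers

All constructions in this section use the linear kernel on a Euclidean space of sufficiently large dimension. Their probabilistic part follows the binary lower bounds in [6, 8]. It is summarized in the next lemma, which is proved in appendix B.

**Lemma 3.** *(a) Draw $\ell$ points uniformly from $n\ge2$ inputs, and let $N_i$ count the occurrences of input $i$. If $n\Pr(N_1\le\theta)\ge8m$ for some $m\ge1$, then with probability at least $1/2$, at least $m$ inputs have $N_i\le\theta$.*

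*(b) Consider $m\ge2$ distinct inputs with two candidate labels each. For every learning algorithm there are a choice of labels and a distribution on these inputs for which the expected risk is at least $\min\{1,m/\ell\}/16$.*

### 5.1 The Leading Term

Pairwise distances, block norms, and Schatten norms are all functions of the Gram matrix. The following theorem limits what any bound built from such quantities can achieve.

**Theorem 4.** *Let $W_0$ be centered with $\sigma_{d-1}(W_0)\ge12\gamma/R$. Let $G$ be its Gram matrix and $P=P_\gamma(W_0)$. The following statements hold with inputs of norm at most $R$.*

*(a) If $\ell\ge P$, there is a distribution such that, with probability at least $1/2$, some $W$ with Gram matrix $G$ has*

$$L_\gamma(W)=0\qquad\text{and}\qquad\epsilon_W\ge\frac{P\ln(16\ell/P)}{288\,\ell}.$$

*(b) If $1/\tau\ge e^{54}$ is an integer and $\ell\ge(P/\tau)\ln(1/\tau)$, there is a distribution such that, with probability at least $1/2$, some $W$ with Gram matrix $G$ has*

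$$\epsilon_W=\tau\ge L_\gamma(W)+\frac1{24}\sqrt{\frac{\tau P\ln(1/\tau)}\ell}.$$

*(c) For every $\ell$ and every learning algorithm, there is a distribution on which some $W$ with Gram matrix $G$ has margin at least $\gamma$ almost surely, while the algorithm has expected risk at least $\min\{1,P/\ell\}/512$.*

*Proof.* Let $R=\gamma=1$, and let $E$ be the span of the rows $w_c$ of $W_0$. Lemma 1(d) gives $P\ge144(d-1)^2/d\ge36d$. Put $m=\lceil P/32\rceil$, so that $2\le m\le P/16$.

Take $u_1,\dots,u_d$ from Lemma 1(b) and let $\beta_c=\langle w_c,u_c\rangle$. Replace each $u_c$ by $\lfloor\beta_c^2/16\rfloor$ copies of $4u_c/\beta_c$. The result is again a Bessel system, and it has at least $P/16-d\ge P/32$ members. Keep $m$ of them, $v_1,\dots,v_m$, and put $q_k=\frac12W_0v_k\in\mathbb R^d$. The entries of $q_k$ sum to zero and one of them equals $2$, so

$$\max_cq_{k,c}-\min_cq_{k,c}>2. \tag{9}$$

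Let $n\ge m$. For an injection $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$ and signs $s_1,\dots,s_m$, the map

$$Tw=\frac1{\sqrt2}\Big(w,\ \sum_ks_k\langle w,v_k\rangle e_{\iota(k)},\ \Big(I-\sum_kv_kv_k^{\mathrm T}\Big)^{1/2}w\Big)$$

is an isometry from $E$ into $E\oplus\mathbb R^n\oplus E$. Hence $W=(Tw_1,\dots,Tw_d)$ has Gram matrix $G$.

For $b\in\mathbb R^d$ with $\|b\|\le\sqrt2$, define the input

$$x(b,i)=\big(\sqrt2\,W_0^+b,\ e_i/\sqrt2,\ 0\big),$$

where $W_0^+$ is the pseudo-inverse. This input does not depend on $\iota$ or on the signs. Its norm is at most one because $\|W_0^+\|\le1/12$. The range of $W_0$ is the space of vectors with sum zero. Up to a common shift, the scores of $W$ at $x(b,i)$ are therefore

$$b+s_kq_k\quad\text{if } i=\iota(k),\qquad\qquad b\quad\text{if } i\text{ is not in the image of }\iota .$$

For (a) and (b), let $b=(1,0,\dots,0)$ and use the uniform distribution on the $n$ inputs $x(b,i)$, all with label $1$. By (9), we can choose $s_k$ such that $s_k(q_{k,c}-q_{k,1})>1$ for some $c$. Then $W$ misclassifies the $m$ inputs selected by $\iota$ and has margin one on all others. We are free to choose $\iota$ after seeing the sample.

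(a) Let $\kappa=\ell/m\ge16\ell/P$ and $n=\lceil8\ell/\ln\kappa\rceil\le9\ell/\ln\kappa$. Then

$$n\Pr(N_1=0)\ge ne^{-2\ell/n}\ge8m\,\kappa^{3/4}/\ln\kappa\ge8m .$$

By Lemma 3(a), with probability at least $1/2$ we can select $m$ unseen inputs. The risk is then $m/n\ge m\ln\kappa/(9\ell)$, which gives the claim.

(b) Let $n=m/\tau$ and $\nu=\ell/n$, and define $\alpha>0$ by $\alpha^2\nu=\ln(1/\tau)/18$. Then $\alpha\le1/2$ and $\alpha^2\nu\ge3$. Under these two conditions, a binomial variable with mean $\nu$ and success probability at most $1/2$ is at most $(1-\alpha)\nu$ with probability at least $e^{-9\alpha^2\nu}$ [10]. Here this equals $\sqrt\tau$, and $n\sqrt\tau\ge8m$. By Lemma 3(a), with probability at least $1/2$ we can select $m$ inputs with such counts. Then $\epsilon_W=\tau$ and

$$\epsilon_W-L_1(W)\ge\alpha\tau=\sqrt{\tau m\ln(1/\tau)/(18\ell)} .$$

The claim follows from $m\ge P/32$.

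(c) Let $n=m$ and let $\iota$ be the identity. Let $c_k^+$ and $c_k^-$ index a largest and a smallest entry of $q_k$, and let $b_k$ be the indicator vector of these two classes. By (9), $W$ assigns $x(b_k,k)$ to $c_k^+$ if $s_k=1$ and to $c_k^-$ if $s_k=-1$, in both cases with margin at least one. Now apply Lemma 3(b). ∎

Suppose in addition that $P\ge d^2$, or that $G$ is fixed in advance. Then Theorem 3 applies with $P\le D\le2P$. At fixed confidence, it matches part (a) up to a universal constant when $\ell\ge dP$, and its square root term matches part (b) when $\tau\le1/d$. Some condition on $G$ is needed in Theorem 4: if every weight vector occurs twice, no example has a positive margin.

### 5.2 The Spectral Term

Theorem 3 suggests the convex program

$$\min\ \pi_2(W)\quad\text{s.t.}\quad\sum_cw_c=0,\qquad\langle w_{y_i}-w_c,\phi(x_i)\rangle\ge\gamma\ \text{ for all } i\text{ and }c\ne y_i. \tag{10}$$

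By Lemma 1(c), the weight vectors can be restricted to the span of the training features. A minimizer therefore exists whenever the data are separable.

**Theorem 5.** *Let $P\ge1$ and $M=P+d\sqrt P$. Consider the distributions with inputs of norm at most $R$ on which some centered $W$ with $P_\gamma(W)\le P$ has margin at least $\gamma$ almost surely.*

*(a) If $\ell\ge2M$, then on each of them, with probability at least $1-\delta$, every solution of (10) has risk at most $810\big(2M\ln(d\ell/M)+\ln(1/\delta)\big)/\ell$.*

*(b) If $P\ge128\lceil16\ln d\rceil$, every learning algorithm has expected risk at least $\min\{1,M/\ell\}/224$ on one of them.*

*Proof.* (a) A solution has $L_\gamma=0$ and, by (3), $D_\gamma\le1+M\le2M$. Apply Theorem 3 and use that $D\ln(2d\ell/D)$ is increasing for $D\le\ell$.

(b) Let $R=\gamma=1$. We give two families to which Lemma 3(b) applies.

In the first, the inputs are $\lfloor P\rfloor$ orthonormal vectors $e_i$. Let $w_1=-w_2=\sum_is_ie_i$ for arbitrary signs $s_i$, and let the other weight vectors vanish. This realizes every labeling by the classes $1$ and $2$ with margin at least one. The rank is one, so $\pi_2(W)^2=\lfloor P\rfloor$.

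For the second, let $J=\lfloor d/2\rfloor$, $n_0=\lceil16\ln d\rceil$, and $r=\lfloor\sqrt{P/8}\rfloor$. Choose unit vectors $a_1,\dots,a_J\in\mathbb R^{n_0}$ with pairwise inner products at most $1/2$. Such vectors exist, because a pair of normalized random sign vectors violates the condition with probability at most $e^{-n_0/8}\le d^{-2}$.

Name $2J$ of the classes $(j,\pm)$, and give a remaining class, if there is one, weight zero. For arbitrary signs $s_{j,i}$ with $j\le J$ and $i\le r$, put

$$x_{j,i}=\frac{(a_j,e_i)}{\sqrt2},\qquad w_{(j,\pm)}=\sqrt2\,\Big(2a_j,\ \pm\frac12\sum_is_{j,i}e_i\Big).$$

At $x_{j,i}$, class $(j,s_{j,i})$ has score $5/2$ and every other class has score at most $3/2$. Apply Lemma 1(d) to the two blocks separately and then center. This gives $\pi_2\le4\sqrt{2n_0}+\sqrt2\,r\le\sqrt P$.

The two families have at least $P/2$ and $Jr\ge d\sqrt P/12$ inputs, respectively. The larger one has at least $M/14$. ∎

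For $\ln d\ll P\ll d^2$, the term $d\sqrt P$ dominates $P$. For example, $P$ of order $d$ gives $M$ of order $d^{3/2}$. Hence $S_\gamma$ cannot be omitted from the first statement of Theorem 3.

### 5.3 Comparison with the WW and CS Machines

Let $d\ge4$ be even, let $n\ge d^2$, and name the classes $(j,s)$ with $j\le d/2$ and $s=\pm1$. Take orthonormal vectors $a_1,\dots,a_{d/2},e_0,\dots,e_n$. Put $f_0=e_0$ and $f_i=e_i-e_0$ for $i\ge1$.

An example is the input $a_j+sf_i$ with label $(j,s)$. The label is uniform. Independently of it, $i=0$ with probability $1/2$, and otherwise $i$ is uniform on $\{1,\dots,n\}$. We take $R^2=3$ and $\gamma=1$.

**Proposition 6.** *For this distribution the following statements hold.*

*(a) If the sample contains every input, the hard-margin WW solution has $F_1\ge3dn$ and $D_1\le6n+11d$.*

*(b) If $2d\ln(2d)\le\ell\le dn/20$, the hard-margin WW solution has risk at least $1/8$ with probability at least $1/2$.*

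*(c) Machine (10) reaches any fixed positive risk level, at any fixed confidence, with $\mathcal O(n\ln d)$ examples.*

*Proof.* (a) The solution is unique and therefore shares the symmetries of the problem. These are the permutations of $j$, the permutations of $i\ge1$, and the simultaneous sign change of $s$ and all $e_i$. So it has the form

$$w_{(j,s)}=\alpha(a_j-\bar a)+\alpha'\bar a+s\Big(\beta e_0+\beta'\sum_{i\ge1}e_i\Big),$$

where $\bar a$ is the mean of the $a_j$. The constraints reduce to $\alpha\ge1$, $2\beta\ge1$, and $2(\beta'-\beta)\ge1$. The norm is minimal for $\alpha=\beta'=1$, $\beta=1/2$, and $\alpha'=0$.

This solution is the sum of a matrix of rank one, whose rows have squared norm $n+1/4$, and a matrix of squared Frobenius norm at most $d$. Hence $P_1\le6(n+1/4+d)$ and $S_1\le d+3d$. Every row has squared norm at least $n$, so $F_1\ge3dn$.

(b) Let $I_j$ be the set of indices $i\ge1$ observed together with $j$. The weight vectors $a_j+s(e_0/2+\sum_{i\in I_j}e_i)$ separate the sample with margin one. The solution therefore satisfies $\|W\|_F^2\le\frac54d+2\ell\le\frac52\ell$.

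With probability at least $1-de^{-\ell/(2d)}\ge1/2$, all $d$ inputs with $i=0$ are observed. Put $v_j=w_{(j,+)}-w_{(j,-)}$. Adding the constraints for $a_j+e_0$ and $a_j-e_0$ gives $\langle v_j,e_0\rangle\ge1$.

If both inputs $a_j\pm f_i$ are classified correctly for some $i\ge1$, then $\langle v_j,f_i\rangle\ge0$, and so $\langle v_j,e_i\rangle\ge1$. The number of such pairs $(j,i)$ is at most

$$\sum_j\|v_j\|^2\le2\|W\|_F^2\le5\ell\le dn/4 .$$

At least half of the $dn/2$ pairs thus contain a misclassified input, and the risk is at least $1/8$.

(c) The hypothesis from (a) has margin one on the whole support and $P_1\le9n$. Apply Theorem 5(a) with $P=9n$, for which $M\le12n$. ∎

By (3), the gain of order $d$ in part (a) is the largest possible.

## 6 Discussion and Conclusions

We proved a uniform margin bound for multi-class kernel hypotheses whose complexity term is the squared 2-summing norm plus a spectral correction. It improves on the pairwise bound (1) and on the Frobenius bounds that followed, in the latter case by a factor of up to order $d$. Under the non-degeneracy condition of Theorem 4, no function of the Gram matrix can replace the leading term by one of smaller order.

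The bound depends on the training data only through the number of examples with small margin. The WW and CS losses both control this number, so the bound does not favor either of them. It does distinguish between regularizers. Proposition 6 shows that, for hard margins, the difference appears in the actual risk as well as in its upper bound.

Some questions remain open. The constants are large and have not been optimized. We have not determined for which Gram matrices the factor $d$ inside the logarithm in (4) is needed. Finally, (10) is convex, but we do not know whether it admits decomposition solvers as fast as those developed in [4].

## References

[1] Y. Amit, M. Fink, N. Srebro, and S. Ullman. Uncovering shared structures in multiclass classification. In *International Conference on Machine Learning (ICML)*, 2007.

[2] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

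[3] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

[4] Ü. Dogan, T. Glasmachers, and C. Igel. Fast training of multi-class support vector machines. Technical Report 03/2011, University of Copenhagen, 2011.

[5] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *Symposium on Theory of Computing (STOC)*, 2020.

[6] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

[7] R. Foygel, N. Srebro, and R. Salakhutdinov. Matrix reconstruction with the local max norm. In *Advances in Neural Information Processing Systems*, 2012.

[8] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *International Conference on Machine Learning (ICML)*, 2020.

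[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[10] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

[11] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems*, 2002.

[12] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[13] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5):2995–3021, 2019.

[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory (ALT)*, 2016.

[15] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

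[16] A. Pietsch. Absolut p-summierende Abbildungen in normierten Räumen. *Studia Mathematica*, 28:333–353, 1967.

[17] H. Reeve and A. Kabán. Optimistic bounds for multi-output learning. In *International Conference on Machine Learning (ICML)*, 2020.

[18] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6:1453–1484, 2005.

[19] J. Weston and C. Watkins. Support vector machines for multi-class pattern recognition. In *European Symposium on Artificial Neural Networks (ESANN)*, pages 219–224, 1999.

## A Properties of the 2-Summing Norm

We prove Lemma 1. Identify $E$ with $\mathbb R^r$, let $p$ attain the maximum in (2), and write

$$Q=\Big(\sum_cp_cw_cw_c^{\mathrm T}\Big)^{1/2},\qquad\pi=\operatorname{tr}Q=\pi_2(W).$$

For a class $c$ and $\theta\in[0,1]$, let $Q_\theta=((1-\theta)Q^2+\theta w_cw_c^{\mathrm T})^{1/2}$. Optimality of $p$ gives $\operatorname{tr}Q_\theta\le\pi$.

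The matrix $Q$ is invertible. Otherwise, let $\Pi$ be the projection onto its kernel, and choose $c$ with $\Pi w_c\ne0$. Operator monotonicity of the square root gives $Q_\theta\succeq\sqrt{1-\theta}\,Q$ and $Q_\theta\succeq\sqrt\theta\,w_cw_c^{\mathrm T}/\|w_c\|$. Taking the trace separately over the range and the kernel of $Q$, we get

$$\operatorname{tr}Q_\theta\ge\sqrt{1-\theta}\,\pi+\sqrt\theta\,\|\Pi w_c\|^2/\|w_c\| .$$

This exceeds $\pi$ for small $\theta>0$, a contradiction.

The derivative of $\operatorname{tr}Q_\theta$ at zero is $\frac12(w_c^{\mathrm T}Q^{-1}w_c-\pi)$. Hence $w_c^{\mathrm T}Q^{-1}w_c\le\pi$ for all $c$. The $p$-average of the left-hand side is $\operatorname{tr}(Q^{-1}Q^2)=\pi$, so equality holds whenever $p_c>0$.

(a) Let $A$ have the rows $\pi^{-1/2}Q^{-1/2}w_c$, and let $V=\pi^{1/2}Q^{1/2}$. The rows have norm at most one, $AV=W$, and $\|V\|_F^2=\pi^2$.

(b) Let $u_c=\sqrt{p_c}\,Q^{-1}w_c$. Then $\sum_cu_cu_c^{\mathrm T}=I$ and $\langle w_c,u_c\rangle=\sqrt{p_c}\,\pi$.

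(c) For every Bessel system, (a) gives $\sum_i\max_c\langle w_c,u_i\rangle^2\le\sum_i\|Vu_i\|^2\le\|V\|_F^2=\pi^2$. The system from (b) attains this value.

(d) A single unit vector is a Bessel system, so (c) gives $\max_c\|w_c\|\le\pi$. Replacing the maximum over classes in (c) by a sum gives $\pi\le\|W\|_F$. Further, $\pi^2\le r\operatorname{tr}Q^2\le r\max_c\|w_c\|^2$. Inserting the uniform vector $p$ into (2) gives $\sum_j\sigma_j\le\sqrt d\,\pi$. ∎

## B Sampling Estimates

We prove Lemma 3.

(a) Given $N_1=a$, the count $N_2$ is binomial with $\ell-a$ trials, so $\Pr(N_2\le\theta\mid N_1=a)$ is non-decreasing in $a$. The events $\{N_i\le\theta\}$ are therefore pairwise non-positively correlated. The number of them that occur has mean $\nu\ge8m$ and variance at most $\nu$. By Chebyshev's inequality, it is below $m$ with probability at most $\nu/(7\nu/8)^2<1/2$.

(b) Give mass $\beta=1/\max\{m,2\ell\}$ to each of $m-1$ inputs and the remaining mass to the last one. Choose each label independently and uniformly from its two candidates. Each of the first $m-1$ inputs is unseen with probability $(1-\beta)^\ell\ge1/2$, and in that case the algorithm errs on it with probability at least $1/2$. Averaged over the labels, the expected risk is at least $(m-1)\beta/4\ge\min\{1,m/\ell\}/16$. Some fixed choice of labels attains at least this average. ∎
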